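\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\vc}{\mathrm{VC}}
\newcommand{\bud}{\mathsf{B}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Sharp Budgets for Bracketing Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In budget learning, a simple local model answers the queries on which it can vouch for the prediction of a complex model, and forwards the rest. The fraction answered locally is its coverage. In several natural examples, a class of VC dimension $d$ covers about a $d/D$ fraction of the queries to a class of VC dimension $D$. Gangrade, Acar and Saligrama asked whether this holds for every maximum class.

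We show that linear classifiers obey a different law. For halfspaces in $\R^D$ under the Gaussian measure, the best coverage of any class of VC dimension $d$ is $d^{-(1/2+o(1))D/d}$ when $1\ll d\ll D$, and it tends to zero even when $d=0.99D$. We also determine how the rate changes when a small probability of error is allowed. It follows that the question has a negative answer, even under the uniform measure and even if the local class need not be a subclass. The optimal rate is attained by random subsets of cones. The impossibility proof uses the maximum principle for the heat equation to find a second Gaussian under which Haussler's packing bound gives the right exponent.
\end{abstract}

\section{Introduction}

A device that cannot run a classifier $g$ may still avoid sending every input to a server. If it holds simple functions with $h^-\le g\le h^+$, then it knows $g(x)$ whenever $h^-(x)=h^+(x)$. Gangrade, Acar and Saligrama \cite{GAS20} formulated budget learning in terms of such \emph{brackets}, and showed that this captures the usual combination of a gate and a predictor. The formulation leads to a problem of approximation. If $g$ ranges over a class of VC dimension $D$, and $h^\pm$ over a class of VC dimension $d<D$, how often can the device answer?

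Their positive and negative results are polynomially related. Sparse sets, convex polygons and products of thresholds admit coverage about $d/D$. Conversely, for every pair of classes, some measure limits the coverage to $\sqrt{3(d/D)\log(eD/d)}$. They suggested that the square root is an artefact, and asked whether every class that meets the Sauer--Shelah bound has a subclass with coverage $cd/D$.

We study this problem for linear classifiers on Gaussian data. The measure is fixed and known, and the local class may consist of arbitrary measurable sets, so the only restriction on the device is its VC dimension.

\subsubsection*{Our Contributions}

Our main result, Theorem~\ref{thm:main}, places the optimal coverage between
\[
\Big(\frac{c}{\sqrt d}\Big)^{D/d}\qquad\text{and}\qquad \sqrt d\,\Big(\frac{C\log^3 d}{\sqrt d}\Big)^{D/d}.
\]
This determines the exponent, including its leading constant, whenever $d\to\infty$ and $d=o(D)$. The coverage is exponentially small in $D/d$. It also tends to zero as $D$ grows with $d/D<1$ fixed, whereas the bound of \cite{GAS20} quoted above is vacuous for $d\ge D/9$. The theorem extends to brackets that err with probability $\lambda$.

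Theorem~\ref{thm:maximum} transfers the impossibility result to a finite maximum class under the uniform measure, which answers the question of \cite{GAS20}. Theorem~\ref{thm:density} gives a construction for every density on $\R^D$. It shows that no density has a worse exponent than the Gaussian when $d=D^{1-o(1)}$ and $d=o(D)$.

\subsubsection*{Related Work}

\emph{Budget learning} as studied here is due to \cite{GAS20}, the closest earlier work. Its impossibility proofs turn brackets into covers and count them, and so make limited use of the one-sided constraint. Learning under one-sided constraints is also studied as reliable learning \cite{KKM12}.

\emph{Brackets for halfspaces} have mostly been measured by their number. Families of $(D/\varepsilon)^{O(D)}$ containers or brackets of size $\varepsilon$ exist for every measure \cite{BKMS19}; see also \cite{DGM22}. These families are at least as complex as the halfspaces they approximate. At the other extreme, the Yao--Yao partition \cite{YY85} gives coverage $2^{-D}$ with bounded VC dimension. Our results describe the range in between.

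\emph{Semigroup range searching} asks for halfspaces to be written as unions of few stored sets \cite{BCP93,AMX12}. Its lower bounds fix the dimension and let the number of points grow. They bear on the version of our problem in which the measure may depend on $g$ and concentrate near its boundary. Here a single measure serves for all $g$, and the dependence on the dimension is the object of study.

\emph{Disambiguation of margin halfspaces} asks for a total class that labels every point of large margin correctly \cite{AHHM21}. Bourneuf, Kiladjian and Thomass\'e \cite{BKT26} showed by Ramsey theory that the VC dimension of such a class must tend to infinity with the dimension. A bracket has more freedom, since it may decline any points it likes. Our optimal brackets decline most points of large margin.

\emph{Heat flow} was used to prove the Blaschke--Santal\'o inequality in \cite{NT24,CGNT24}. That inequality says that a set and its polar cannot both be large. Our Lemma~\ref{lem:core} is a statement of the same kind, in which the set may vary with the halfspace within a VC class. Applying the heat operator to an integral of a power is an idea from this literature and from hypercontractivity. We combine it with Haussler's packing theorem \cite{Hau95}. Our construction uses the classical first-moment argument for excluding a bipartite pattern from a random graph.

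\section{Definitions and Formulations}\label{sec:def}

We identify $\{0,1\}$-valued functions with sets. Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences. Let $\gamma$ be the standard Gaussian measure on $\R^D$. For $w\ne0$ let $g_w=\{x:\ip wx\ge0\}$. The class $\Lin_D=\{g_w\}$ has VC dimension $D$. Local classes $\cH$ consist of measurable functions and contain the constants $0$ and $1$.

\begin{definition}
A pair $(h^-,h^+)\in\cH^2$ is a $\lambda$-bracket for $(g,\mu)$ if $\mu(h^->g)\le\lambda$ and $\mu(h^+<g)\le\lambda$. Its coverage is $\mu(h^-=h^+)$. For a class $\cG$, let
\[
\cov_\lambda(\cG,\mu,\cH):=\inf_{g\in\cG}\ \sup\big\{\mu(h^-=h^+):(h^-,h^+)\text{ is a $\lambda$-bracket for }(g,\mu)\big\}.
\]
\end{definition}

The parameter $\lambda$ is the \emph{leakage} of \cite{GAS20}, and their \emph{budget} is $\bud(\cG\times\{\mu\},\cH)=1-\cov_0(\cG,\mu,\cH)$. Upper bounds on coverage are therefore lower bounds on budget.

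\begin{definition}
The optimal Gaussian coverage is
\[
\cov^*_\lambda(D,d):=\sup\{\cov_\lambda(\Lin_D,\gamma,\cH):\vc(\cH)\le d\}.
\]
\end{definition}

A class of VC dimension $D$ on $N$ points is \emph{maximum} if it has $\sum_{i\le D}\binom Ni$ members. Such classes are called maximal in \cite{GAS20}.

The definitions of \cite{GAS20} also take $\cH$ to be closed under complements, although its sparse example counts dimension without this closure. We do not impose it. Our impossibility results hold either way. Closing a class under complements raises its dimension from $d$ to at most $2d+1$, so under that convention the constant $1/2$ in the rate is replaced by a quantity between $1/2$ and $1$.

\section{Budget Learnability of Linear Classifiers}

\subsection{The Gaussian Measure}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,K_0$ with the following property. Let $d\le D$ and $\lambda\in[0,1)$, and suppose that
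\[
K:=\min\Big\{d,\ \frac dD\log\frac1\lambda\Big\}\ge K_0,
\]
where $K=d$ if $\lambda=0$. Then
\[
\Big(\frac{c}{\sqrt K}\Big)^{D/d}\ \le\ \cov^*_\lambda(D,d)\ \le\ \sqrt K\,\Big(\frac{C\log^3K}{\sqrt K}\Big)^{D/d}.
\]
In particular, $\cov^*_\lambda(D,d)=K^{-(1/2+o(1))D/d}$ as $K\to\infty$ and $D/d\to\infty$.
\end{theorem}

For $d=\beta D$ with $\beta\in(0,1)$ fixed, the theorem gives
\[
D^{-1/(2\beta)-o(1)}\le\cov^*_0(D,d)\le D^{-(1-\beta)/(2\beta)+o(1)}.
\]
Constant coverage by exact brackets requires $d\ge(1-O(\log\log D/\log D))D$. Allowing rare errors does not restore it: if $d\le0.99D$, the coverage tends to zero whenever $D\to\infty$ and $\lambda\to0$.

The proof is in Appx.~\ref{appx:main}. We describe the ideas for $\lambda=0$. There are $(C\sqrt d)^D$ circular cones, each of mass $e^{-O(D/d)}$, such that every halfspace contains one of them. Keeping a random $p$-fraction of each cone brings the VC dimension down to $d$ once $p^d$ is about the reciprocal of the number of cones. This gives $p\approx d^{-D/(2d)}$.

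For the converse, suppose that each $g_w$ contains some $h_w\in\cH$ of mass $\delta$. Haussler's theorem groups the $h_w$ into roughly $\delta^{-d}$ clusters. We would like each cluster to account for only about a $d^{-D/2}$ fraction of the directions. Under $\gamma$ this is false. For unit vectors with $|w-u|=r$, the set $\{\ip ux\ge1\}$ has mass at most $e^{-1/(2r^2)}$ outside $g_w$, so nearly identical sets can lie in quite different halfspaces.

We therefore change the measure. We choose the mean and variance of a new Gaussian to maximise a potential, which rewards the sets $h_w$ for having large mass and for having barycentres near the boundary of $g_w$. At the maximiser, the covariance and the centred mean of $h_w$ satisfy an approximate linear equation $\Sigma_ww\approx m_w/s$. These moments are nearly constant on a cluster, so the equation determines $w$ to the required precision.

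\subsection{Maximum Classes}

\begin{theorem}\label{thm:maximum}
For every $D$ there are a finite set $\mathcal X\subset\R^{D+1}$ and a maximum class $\cG$ of linear classifiers on $\mathcal X$, with $\vc(\cG)=D$, such that the following holds. If $K_0\le d\le D$ and $\cH$ is any class on $\mathcal X$ with $\vc(\cH)\le d$, then
\[
\bud(\cG\times\{\mathrm{Unif}(\mathcal X)\},\cH)\ \ge\ 1-\sqrt d\,\Big(\frac{C\log^3d}{\sqrt d}\Big)^{D/d}.
\]
\end{theorem}

At $d=D/2$ the budget is at least $1-O(\log^6D/\sqrt D)$. Hence there is no constant $c>0$ for which maximum classes can always be budget learned with usage $1-cd/D$. The question in \cite{GAS20} concerned subclasses that work for all measures. The theorem excludes all classes, including those designed for the one measure at hand. The proof is in Appx.~\ref{appx:maximum}.

\subsection{Other Densities}

\begin{theorem}\label{thm:density}
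Let $D\ge2$ and $C\log D\le d\le D$. For every probability measure $\mu$ on $\R^D$ with a Lebesgue density, there is a class $\cH$ with $\vc(\cH)\le d$ and
\[
\cov_0(\Lin_D,\mu,\cH)\ \ge\ \frac1D\Big(\frac c{\sqrt D}\Big)^{D/d}.
\]
\end{theorem}

When $d=D^{1-o(1)}$ and $d=o(D)$, the right side is $d^{-(1/2+o(1))D/d}$. In this range, changing the density cannot improve the exponent of the impossibility result. The proof is in Appx.~\ref{appx:density}.

\section{Directions for Future Work}

\emph{Proportional dimension}: our bounds differ by a factor $\sqrt d\,(\log d)^{O(D/d)}$, so they do not determine the exponent when $d=\beta D$. The factor $\sqrt d$ is needed at $d=D$, where the coverage is $1$. Does the exponent tend to zero as $\beta\uparrow1$?

\emph{Closure under complements}: what is the leading constant under the convention discussed in \S\ref{sec:def}?

\emph{Succinct local classes}: our random classes have small VC dimension but long descriptions. Can the same coverage be attained with small circuits?

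\appendix
\section{Proofs Omitted from the Main Text}

Throughout, $K_0$ is a sufficiently large absolute constant.

\subsection{Proof of Theorem \ref{thm:main}}\label{appx:main}

Write $k=D/d\ge1$ and $b=Kk$. Then $b\le D$ and $\lambda\le e^{-b}$, with equality in the latter if $K<d$. Let $\nu_0$ be the uniform probability measure on the unit ball of $\R^D$.

\subsubsection{The Upper Bound}

The main step is the following lemma, which is proved after we deduce the bound from it.

\begin{lemma}\label{lem:core}
Let $K_0\le K\le d\le D$ and $\vc(\cH)\le d$. Let $W$ be a subset of the unit ball with $\nu_0(W)\ge1/4$. Let $w\mapsto h_w\in\cH$ be a measurable map on $W$ that takes finitely many values and satisfies
\[
\gamma(h_w\cap g_w)\ge\delta,\qquad \gamma(h_w\setminus g_w)\le2e^{-b}\qquad\text{for all }w\in W.
\]
Then $\delta\le\sqrt K\,(C\log^3K/\sqrt K)^k$.
\end{lemma}

\begin{proof}[Proof of the upper bound]
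We prove a slightly stronger statement, for use in Appx.~\ref{appx:maximum}.
\begin{quote}
$(*)$ Let $U$ be a dense subset of an open unit hemisphere, and let $\vc(\cH)\le d$. If $\cH$ provides an $e^{-b}$-bracket for $(g_u,\gamma)$ of coverage at least $\kappa$ for every $u\in U$, then $\kappa\le\sqrt K\,(C\log^3K/\sqrt K)^k$.
\end{quote}
Choose a finite subset of $U$ that comes within angle $e^{-b}$ of every direction in the hemisphere. To each $w$ in the corresponding half-ball assign the bracket $(h^-,h^+)$ of the nearest chosen direction $u$, breaking ties in a fixed order. Since $\gamma(g_w\triangle g_u)$ is the angle between $w$ and $u$ divided by $\pi$, this is a $2e^{-b}$-bracket for $(g_w,\gamma)$.

We have $\{h^-=h^+\}\subset\{h^-=1\}\cup\{h^+=0\}$, so one of the last two sets has mass at least $\kappa/2$. The same alternative holds for a set of $w$ of $\nu_0$-mass at least $1/4$. In the first case put $h_w=h^-$. In the second put $h_{-w}=1-h^+$, and replace $\cH$ by the class of complements, which has the same VC dimension. In both cases Lemma~\ref{lem:core} applies with $\delta=\kappa/2-2e^{-b}$. As $e^{-b}\le K^{-k/2}$, this proves $(*)$.
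\end{proof}

The proof of Lemma~\ref{lem:core} uses two tools. The first is Haussler's theorem \cite{Hau95}: if $\vc(\cH)\le d$, $\mu$ is any probability measure and $\zeta\in(0,1]$, then a subfamily of $\cH$ with pairwise distances $\mu(h\triangle h')>\zeta$ has at most $e(d+1)(2e/\zeta)^d$ members. Taking a maximal such subfamily shows that $\cH$ splits into at most $(C/\zeta)^d$ parts of diameter at most $2\zeta$. The second tool collects standard estimates for conditioned Gaussians.

\begin{lemma}\label{lem:gauss}
Let $X\sim\mu=N(\theta,tI)$ with $t\in[1/2,1]$. For a set $A$ of positive mass, let $m_A=\E[X-\theta\mid A]$ and let $\Sigma_A$ be the covariance matrix of $X$ given $A$.
\begin{enumerate}
\item[(i)] $|m_A|^2\le2\log(1/\mu(A))$.
\item[(ii)] $\det\Sigma_A\ge(2e)^{-D}\mu(A)^2$.
\item[(iii)] Suppose $\mu(A),\mu(A')\ge\eta$ and $\mu(A\triangle A')\le\varepsilon\eta$, where $\varepsilon\in(0,1]$. With $\Lambda=\log(e/(\varepsilon\eta))$,
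\[
|m_A-m_{A'}|\le4\varepsilon\sqrt\Lambda,\qquad\|\Sigma_A-\Sigma_{A'}\|_{\mathrm{op}}\le24\varepsilon\Lambda.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:core}]
Set
\[
\ell=k\log K,\qquad s=\frac{\sqrt\ell}{\log K},\qquad \alpha=\frac{8\ell}b=\frac{8\log K}K,\qquad \rho=\frac{(\log K)^{3/2}}{\sqrt K},\qquad \varepsilon=\frac1{\ell\sqrt K}.
\]
Note that $\log K\le\ell\le D$ and $s\sqrt\ell=k$. We may assume that $\delta\ge K^{-k/2}=e^{-\ell/2}$, since otherwise there is nothing to prove. Then $\delta_1:=\delta e^{-k}/2\ge e^{-\ell}$.

\emph{Step 1: the potential.} Let $A_w=h_w\cap g_w$ and $\gamma_{\theta,t}=N(\theta,tI)$. Define the following functions of $(\theta,t)\in\R^D\times(0,\infty)$:
\[
M_w=\gamma_{\theta,t}(A_w),\qquad J_w=\int_{A_w}\ip wx\,\mathrm d\gamma_{\theta,t}(x),\qquad F_w=M_we^{-sJ_w/M_w},\qquad Q=\int_WF_w^d\,\mathrm d\nu_0(w).
\]
On compact sets of parameters, each derivative of $M_w$ and $J_w$ is bounded uniformly in $w$. Also $M_w$ is bounded below there uniformly in $w$, because every $A_w$ has $\gamma$-mass at least $\delta/2$ inside one fixed ball. So $Q$ is smooth and may be differentiated under the integral.

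Since $A_w\subset g_w$, we have $J_w\ge0$. Hence $F_w\le M_w\le1$ and $Q\le1$. At $(\theta,t)=(0,1)$, Lemma~\ref{lem:gauss}(i) gives $J_w/M_w\le\sqrt{2\log(1/\delta)}\le\sqrt\ell$. Thus $F_w(0,1)\ge\delta e^{-k}$, and $Q(0,1)\ge\frac14(\delta e^{-k})^d\ge\delta_1^d$.

Let $\cL=\Delta-2\partial_t$, where $\Delta$ and $\nabla$ act on $\theta$. The Gaussian density solves the heat equation, so $\cL M_w=\cL J_w=0$. The function $\Psi(M,J)=Me^{-sJ/M}$ is convex on $\{M>0\}$, being the perspective of a convex function. With $v_i=(\partial_{\theta_i}M_w,\partial_{\theta_i}J_w)$, the chain rule gives $\cL F_w=\sum_i\ip{v_i}{(\mathrm{Hess}\,\Psi)v_i}\ge0$. Since $\cL(F^d)=dF^{d-1}\cL F+d(d-1)F^{d-2}|\nabla F|^2$, it follows that
\begin{equation}\label{eq:sub}
\cL Q\ \ge\ d(d-1)\int_WF_w^d\,|\nabla\log F_w|^2\,\mathrm d\nu_0(w).
\end{equation}

\emph{Step 2: the new Gaussian.} Let $P=\alpha\big(|\theta|^2+D(1-t)^2\big)$. Since $Q\le1$, the function $\Phi=\log Q-dP$ attains its maximum on $\R^D\times[1/2,1]$. From now on $(\theta,t)$ is a maximiser, all functions are evaluated there, and $\mu=\gamma_{\theta,t}$. Comparison with $(0,1)$ gives $Qe^{-dP}\ge\delta_1^d\ge e^{-d\ell}$. Therefore
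\begin{equation}\label{eq:loc}
Q\ge\delta_1^d,\qquad P\le\ell,\qquad|\theta|^2+D(1-t)^2\le b/8\le D/8.
\end{equation}
In particular $t>1/2$. At the maximiser we thus have $\nabla\Phi=0$, $\Delta\Phi\le0$ and $\partial_t\Phi\ge0$, and so $\cL\Phi\le0$. Moreover,
\[
\cL P=2\alpha D+4\alpha D(1-t)\le4\alpha D,\qquad|\nabla P|^2\le4\alpha P\le4\alpha\ell.
\]
Using $\cL\log Q=\cL Q/Q-|\nabla\log Q|^2$ and $\nabla\log Q=d\,\nabla P$, we obtain
\[
\cL Q/Q\le d\,\cL P+d^2|\nabla P|^2\le4\alpha d^2(k+\ell).
\]
Let $\nu$ be the probability measure on $W$ with $\mathrm d\nu=F_w^d\,\mathrm d\nu_0/Q$. By \eqref{eq:sub},
\[
\int|\nabla\log F_w|^2\,\mathrm d\nu\ \le\ \frac{4\alpha d(k+\ell)}{d-1}\ \le\ 8\alpha\ell\ =\ 64s^2\rho^2.
\]
Markov's inequality gives $\nu(|\nabla\log F_w|>16s\rho)\le1/4$. By \eqref{eq:loc}, we also have $\nu(F_w<\delta_1/2)\le2^{-d}\le1/4$. Let $W'$ be what remains of $W$ when these two sets are removed. Then
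\begin{equation}\label{eq:mass}
\int_{W'}F_w^d\,\mathrm d\nu_0\ge Q/2\ge\delta_1^d/2.
\end{equation}
Write $m_w=m_{A_w}$ and $\Sigma_w=\Sigma_{A_w}$, computed under $\mu$. Differentiating the Gaussian density gives $t\nabla\log M_w=m_w$ and $t\nabla(J_w/M_w)=\Sigma_ww$. Hence $t\nabla\log F_w=m_w-s\Sigma_ww$, and
\begin{equation}\label{eq:stat}
|\Sigma_ww-m_w/s|\le16\rho\quad\text{and}\quad M_w\ge e^{-\ell}/2\qquad\text{for all }w\in W'.
\end{equation}

\emph{Step 3: the leakage remains small.} A Gaussian integral, the inequality $1-z\ge e^{-2z}$ for $z\in[0,1/4]$, and \eqref{eq:loc} give
\[
\int\Big(\frac{\mathrm d\mu}{\mathrm d\gamma}\Big)^2\mathrm d\gamma=\big(1-(1-t)^2\big)^{-D/2}\exp\Big(\frac{|\theta|^2}{2-t}\Big)\le e^{D(1-t)^2+|\theta|^2}\le e^{b/8}.
\]
By Cauchy--Schwarz, and since $b=\ell K/\log K$,
\begin{equation}\label{eq:leak}
\mu(h_w\setminus A_w)\le\big(2e^{-b}e^{b/8}\big)^{1/2}\le e^{-3\ell}/4.
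\end{equation}

\emph{Step 4: counting.} The \emph{level} of $w\in W'$ is the number $\eta\in\{1/2,1/4,\dots\}$ with $\eta<M_w\le2\eta$. By \eqref{eq:stat}, $\eta\ge e^{-\ell}/4$. So there are at most $2\ell$ levels, and each satisfies $\varepsilon\eta\ge e^{1-3\ell}$.

Fix a level $\eta$. By Haussler's theorem applied to $\mu$, split $\cH$ into at most $(C/(\varepsilon\eta))^d$ parts of diameter at most $\varepsilon\eta/2$. Group the vectors $w\in W'$ of level $\eta$ according to the part that contains $h_w$. Fix a member $u$ of a group. For every $w$ in that group, \eqref{eq:leak} gives $\mu(A_w\triangle A_u)\le\varepsilon\eta$, so Lemma~\ref{lem:gauss}(iii) applies with $\Lambda\le3\ell$. Together with \eqref{eq:stat} and $|w|\le1$, this yields
\[
|\Sigma_uw-m_u/s|\le16\rho+72\varepsilon\ell+4\varepsilon\sqrt{3\ell}/s\le C\rho.
\]
The group therefore lies in an ellipsoid whose volume is $(C\rho)^D/\det\Sigma_u$ times that of the unit ball. Lemma~\ref{lem:gauss}(ii) and $\ell\le D$ give $\det\Sigma_u\ge(2e)^{-D}e^{-2\ell}/4\ge C^{-D}$. So every group has $\nu_0$-mass at most $(C\rho)^D$.

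On level $\eta$ we have $F_w\le2\eta$. Summing over levels and groups in \eqref{eq:mass},
\[
\frac{\delta_1^d}2\ \le\ \sum_\eta(2\eta)^d\Big(\frac C{\varepsilon\eta}\Big)^d(C\rho)^D\ \le\ 2\ell\,\Big(\frac C\varepsilon\Big)^d(C\rho)^D.
\]
Taking $d$-th roots gives $\delta=2e^k\delta_1\le\ell^{3/2}\sqrt K\,(C\rho)^k$. The lemma follows because $\ell=k\log K\le(e\log K)^k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
(i) For every vector $v$, Jensen's inequality gives $e^{\ip v{m_A}}\le e^{|v|^2/2}/\mu(A)$. Take $v=m_A$.

(ii) The conditional density is at most $(2\pi t)^{-D/2}/\mu(A)$, so its differential entropy is at least $\frac D2\log(2\pi t)+\log\mu(A)$. Gaussians maximise entropy for a given covariance, so the entropy is at most $\frac12\log((2\pi e)^D\det\Sigma_A)$. Hence $\det\Sigma_A\ge(t/e)^D\mu(A)^2$.

(iii) Fix a unit vector $v$ and let $Y=\ip v{X-\theta}$. As $\E e^{Y^2/4}\le\sqrt2$, Jensen's inequality gives $\E[Y^2\mid E]\le4\log(e/\mu(E))$ for every event $E$ of positive mass. In particular $\E[Y^2\mid A]$ and $\E[Y^2\mid A']$ are at most $4\Lambda$. Since $z\log(e/z)$ increases on $(0,1]$, we also get $\E[Y^2\mathbf 1_{A\triangle A'}]\le4\varepsilon\eta\Lambda$, and then $\E[|Y|\mathbf 1_{A\triangle A'}]\le2\varepsilon\eta\sqrt\Lambda$ by Cauchy--Schwarz. For any integrable $f$,
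\[
\big|\E[f\mid A]-\E[f\mid A']\big|\le\frac{\E[|f|\mathbf 1_{A\triangle A'}]+|\E[f\mid A']|\,\mu(A\triangle A')}{\mu(A)}.
\]
The right side is at most $4\varepsilon\sqrt\Lambda$ for $f=Y$ and at most $8\varepsilon\Lambda$ for $f=Y^2$. The conditional variances of $Y$ thus differ by at most $8\varepsilon\Lambda+4\varepsilon\sqrt\Lambda\cdot4\sqrt\Lambda=24\varepsilon\Lambda$. Take the supremum over $v$.
\end{proof}

\subsubsection{The Lower Bound}

The construction uses a thinning lemma, which is proved after it is applied.

\begin{lemma}\label{lem:thin}
Let $K_0\le d\le D$. Let $\mu$ be a finite atomless measure on a set $Z$ that is partitioned into $N$ cells, and let $A_1,\dots,A_M$ be unions of cells. Suppose $M,N\le e^{Dd/8}$, and put $p=(Me^D)^{-1/(d-1)}$. Then there are sets $h_i\subset A_i$ with $\mu(h_i)\ge p\,\mu(A_i)/2$ such that $\vc(\{\emptyset,Z,h_1,\dots,h_M\})\le d$.
\end{lemma}

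We also use two standard facts about the sphere $S^{D-1}$. It has an $r$-net of at most $(1+2/r)^D$ points. For a unit vector $v$ and $z\ge0$, the cap $\{y:\ip vy\ge z\}$ has normalised measure at most $e^{-Dz^2/2}$ \cite[Lemma~2.2]{Bal97}. Below, a subset of the sphere is identified with the cone over it, and the origin is ignored.

\begin{proof}[Proof of the lower bound]
Let $a=1/\sqrt d$ and $r=1/(2\sqrt K)$. Take an $r$-net $U$ of the sphere with $M\le(5\sqrt K)^D$ points. Using an $(a/2)$-net, partition the sphere into $N\le(5\sqrt d)^D$ cells of diameter at most $a$. Both $M$ and $N$ are at most $e^{Dd/8}$.

For $u\in U$, let $A_u$ be the union of the cells contained in the cap $\{y:\ip uy\ge a\}$. It contains the cap $\{y:\ip uy\ge2a\}$. A vector $x$ lies in the cone over the latter if $\ip ux\ge4a\sqrt D=4\sqrt k$ and the component of $x$ orthogonal to $u$ has squared norm at most $2D$. Under $\gamma$ these two events are independent, and the second has probability at least $1/2$. Thus $\gamma(A_u)\ge e^{-Ck}$.

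Lemma~\ref{lem:thin} gives sets $h_u\subset A_u$ such that $\cH=\{0,1\}\cup\{h_u:u\in U\}$ has VC dimension at most $d$. Since $K_0\le K\le d$,
\[
p\ge(5e\sqrt K)^{-k-k/(d-1)}\ge(10e\sqrt K)^{-k},\qquad\text{so}\qquad\gamma(h_u)\ge(c/\sqrt K)^k.
\]
Given a unit vector $w$, choose $u\in U$ with $|u-w|\le r$ and use the pair $(h_u,1)$. Its coverage is $\gamma(h_u)$. Any unit vector $y\in h_u\setminus g_w$ satisfies $\ip{u-w}y>a$. If $K=d$, then $r<a$ and no such $y$ exists. If $K<d$, the set of such $y$ has measure at most $e^{-Da^2/(2r^2)}=e^{-2b}\le\lambda$. In both cases the pair is a $\lambda$-bracket.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:thin}]
Cut every cell into $n=\lceil8\log(4M)/p\rceil$ pieces of equal measure. Put each piece of $A_i$ into $h_i$ with probability $p$, independently over pieces and over $i$. Each such piece has measure at most $\mu(A_i)/n$. By the Chernoff bound, $\mu(h_i)<p\,\mu(A_i)/2$ has probability at most $e^{-pn/8}\le1/(4M)$. So all the $h_i$ are large enough with probability at least $3/4$.

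Suppose $d+1$ points are shattered. They lie in distinct pieces. Each of their $\binom{d+1}2$ subsets of size $d-1$ is the trace of some $h_i$, and distinct subsets need distinct indices $i$. A union bound over pieces and indices bounds the probability of this event by
\[
(Nn)^{d+1}\big(Mp^{d-1}\big)^{d(d+1)/2}=\big(Nn\,e^{-Dd/2}\big)^{d+1}.
\]
For $d\ge K_0$ we have $\log n\le\log(9\log(4M))+(\log M+D)/(d-1)\le Dd/8$. The probability is therefore less than $1/2$, and some outcome has both required properties.
\end{proof}

\subsection{Proof of Theorem \ref{thm:maximum}}\label{appx:maximum}

\begin{proof}
Let $n=D+1$. Choose $\tau>0$ so that the band $\{y\in S^{n-1}:|\ip wy|\le\tau\}$ has measure at most $e^{-n}$ for unit vectors $w$. Partition $S^{n-1}$ into $N>n$ cells of equal measure and diameter at most $\tau$. For instance, cut each spherical coordinate into sufficiently many intervals of equal probability. Pick a point $x_i$ in each cell so that any $n$ of the vectors $x_1,\dots,x_N,e_n$ are linearly independent, where $e_n$ is the last basis vector. A random choice has this property almost surely.

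Let $\mathcal X=\{x_1,\dots,x_N\}$. Let $U$ be the set of unit vectors $w$ with $w_n>0$ that are orthogonal to no $x_i$, and let $\cG=\{g_w\cap\mathcal X:w\in U\}$. After rescaling $w$ to the form $(v,1)$, the members of $\cG$ correspond to the open regions cut out of $\R^D$ by the hyperplanes $\{v:\ip{(v,1)}{x_i}=0\}$. These hyperplanes are in general position, so any $m$ of them cut out exactly $\sum_{i\le D}\binom mi$ regions. Hence $\cG$ is maximum, with VC dimension $D$.

Let $\cH$ be a class on $\mathcal X$ with $\vc(\cH)\le d$. Extend each function on $\mathcal X$ to $\R^n$ by making it constant on the cone over each cell. This preserves VC dimension, and turns uniform mass on $\mathcal X$ into Gaussian mass. The extension of $g_w\cap\mathcal X$ differs from $g_w$ only on the cone over the band above. So an exact bracket on $\mathcal X$ extends to an $e^{-n}$-bracket for $(g_w,\gamma)$ with the same coverage.

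Now apply $(*)$ in dimension $n$ with $K=d$, so that $b=n$. It gives
\[
\cov_0(\cG,\mathrm{Unif}(\mathcal X),\cH)\le\sqrt d\,\big(C\log^3d/\sqrt d\big)^{n/d}.
\]
For $d\ge K_0$ the base is at most $1$, so the exponent may be lowered to $D/d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:density}}\label{appx:density}

\begin{proof}
We use the following theorem \cite{Tyl87,DT05}, whose finite version is due to Forster \cite{For02}. If $X$ has a density on $\R^D$, then there is an invertible matrix $T$ such that $Y=TX/|TX|$ satisfies $\E[YY^\top]=I/D$. Invertible linear maps preserve $\Lin_D$, so we may take $T=I$. Put $a=1/(4\sqrt D)$. For every unit vector $u$,
\[
\Pr\big(|\ip uY|\ge2a\big)\ge\E\ip uY^2-4a^2=\frac3{4D}.
\]
Take an $(a/2)$-net $U$ of the sphere with $U=-U$, and a partition of the sphere into cells of diameter at most $a$. Both can be chosen of size at most $(34\sqrt D)^D$, which is at most $e^{Dd/8}$ because $d\ge C\log D$. Let $A_u$ be the union of the cells contained in $\{y:\ip uy\ge a\}$. Then $\mu(A_u)+\mu(A_{-u})\ge3/(4D)$. If $|w-u|\le a/2$, then $A_u\subset g_w$ and $A_{-u}\cap g_w=\emptyset$.

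Split the cone over each cell into two halves of equal $\mu$-mass. Let $Z^-$ be the union of the first halves and $Z^+$ the union of the second halves. Apply Lemma~\ref{lem:thin} separately on $Z^-$ and on $Z^+$. This gives sets $f_u^\pm\subset A_u\cap Z^\pm$ with $\mu(f_u^\pm)\ge p\,\mu(A_u)/4$, where
\[
p\ge(34e\sqrt D)^{-D/(d-1)}\ge(c/\sqrt D)^{D/d}.
\]
Let $\cH=\{0,1\}\cup\{f_u^-:u\in U\}\cup\{1-f_u^+:u\in U\}$. For a unit vector $w$ with $|w-u|\le a/2$, the pair $(f_u^-,1-f_{-u}^+)$ is an exact bracket for $g_w$. Its coverage is $\mu(f_u^-)+\mu(f_{-u}^+)\ge3p/(16D)$.

It remains to bound the dimension. No member of $\cH$ is $0$ at a point of $Z^-$ and $1$ at a point of $Z^+$, so a shattered set lies within one of the two. On $Z^-$ the class restricts to the $f_u^-$ and the constants. On $Z^+$ it restricts to the complements of the $f_u^+$ and the constants. By Lemma~\ref{lem:thin}, both restrictions have VC dimension at most $d$.
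\end{proof}

\end{document}
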